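\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\gen}[1]{\langle #1 \rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Iterated logarithms in the barrier method\\ for multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The multiobjective barrier method (MBM) of Fukuda, Gra\~na Drummond and Raupp allows each objective to be penalized by its own barrier. We determine what this freedom can cost in speed of convergence. For problems with $m$ objectives, a compact feasible set, subanalytic data and logarithmic barriers, we show that the error is bounded by a negative power of $\log\cdots\log(1/\tau)$, where $\tau$ is the barrier parameter and the logarithm is taken $m-1$ times. Neither convexity nor smoothness is required. For every $m$, this number of logarithms is attained by a linear problem on a cube, in both the weak and the strong versions of the method. We also find the sharp number of logarithms for the objective values. Finally, for analytic convex problems, we show that a smooth convex auxiliary function with positive gradient restores the power rate of the scalar method.\\

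\noindent\textbf{Keywords:} Barrier methods, multiobjective optimization, central path, convergence rate, o-minimal structures.
\end{abstract}

\section{Introduction}

Barrier methods replace a constrained problem by a family of problems posed in the interior of the feasible set. Fukuda, Gra\~na Drummond and Raupp~\cite{FGR} extended this strategy to the minimization of $f=(f_1,\dots,f_m)^\top$. Their \emph{multiobjective barrier method} (MBM) minimizes $\Phi(f(x)+\tau B(x))$ for parameters $\tau$ decreasing to zero, where $\Phi$ is a monotonic auxiliary function and the barrier $B$ is vector-valued. The possibility of giving each objective a different barrier is what separates MBM from the classical method applied to a max-type scalarization. It is proved in~\cite{FGR} that accumulation points of the iterates are Pareto or weak Pareto optimal. As far as we know, the speed of the method has not been studied.

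For one objective, the rate of the logarithmic barrier method is well understood. In linear programming, the central path is within $O(\tau)$ of its limit, even for degenerate problems~\cite{Gul,Hal}. Gra\~na Drummond and Peterzil~\cite{GP} used o-minimality to prove its convergence for analytic convex semidefinite programs. Basu and Mohammad-Nezhad obtained rates $O(\tau^\gamma)$, with effective $\gamma>0$, for semidefinite programs~\cite{BM1} and for bounded central paths of nonconvex polynomial problems~\cite{BM2}. These results rely on the fact that the logarithms disappear from the optimality conditions. With a vector-valued barrier they remain, because the \emph{values} of $B$ determine the weight that $\Phi$ gives to each objective.

In this work, we ask how slowly MBM can converge, and we find that each additional objective costs exactly one logarithm. For subanalytic data, the error is at most a negative power of the $(m-1)$-fold iterated logarithm of $1/\tau$, whatever the numbers of variables and constraints. Conversely, all $m-1$ logarithms occur for a linear problem on $[0,1]^m$, with a barrier and an auxiliary function proposed in~\cite{FGR}. With three objectives, for instance, the error in that problem is asymptotic to $1/(4\log\log(1/\tau))$. For the objective values, the sharp number of logarithms is $m-1$ in general and $m-2$ for max-type auxiliary functions. We also give two ways of recovering a power rate, one through the choice of $B$ and the other through the choice of $\Phi$.

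Logarithmic behavior is known in related settings. Error bounds for the exponential cone need not be H\"olderian~\cite{LLP}, and iterated exponentials appear in \L ojasiewicz inequalities for Pfaffian functions (see~\cite{Vor}). Moreover, the general growth bound of~\cite{DM94} implies that the error of MBM is bounded in terms of \emph{some} iterate of the logarithm, but it does not say which. Our upper bound uses Rosenlicht's work on Hardy fields of finite rank~\cite{Ros} and Wilkie's valuation inequality~\cite{Wil,Dri}. The link with the number of objectives is a dimension estimate: weak Pareto optimality confines the graph of the path to a subanalytic set of dimension at most $m$.

The paper is organized as follows. Section~\ref{sec:prob} describes the problem, the barriers and the method. Section~\ref{sec:aux} contains the tools from tame geometry. In Section~\ref{sec:rate} we prove the upper bounds, and in Section~\ref{sec:ex} we show that their numbers of logarithms cannot be reduced. Section~\ref{sec:final} lists some questions that remain open.

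\section{The multicriteria problem and the logarithmic barriers}
\label{sec:prob}

We first fix some notation. The Euclidean norm is $\|\cdot\|$, and $e:=(1,\dots,1)^\top$. The relations $\le$ and $<$ between vectors are componentwise. For positive functions, $u\sim v$ means that $u/v\to1$, and $u\asymp v$ means that $u=O(v)$ and $v=O(u)$. The iterated logarithms are
\[
\ell_0(t):=t,\qquad \ell_{i+1}(t):=\log\ell_i(t)\qquad(t\text{ large}).
\]
The exponent $\gamma>0$ and the constants in $O(\cdot)$ may depend on all the data.

By \emph{subanalytic} we always mean globally subanalytic, that is, definable in the structure $\R_{\rm an}$ (see~\cite{DM96}). This class contains the semialgebraic sets and functions and the restrictions of real analytic functions to compact boxes, and it is closed under first-order definitions. The logarithm is subanalytic on every compact subinterval of $(0,+\infty)$, but not on $(0,+\infty)$.

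Let $f\colon\R^n\to\R^m$ and $g\colon\R^n\to\R^p$ be continuous. We consider
\begin{equation}\label{eq:prob}
\text{minimize } f(x)\quad\text{subject to } x\in D:=\{x\in\R^n: g(x)\le0\},
\end{equation}
and we put $D^o:=\{x:g(x)<0\}$. A point $\bar x\in D$ is \emph{weak Pareto optimal} if no $x\in D$ satisfies $f(x)<f(\bar x)$, and \emph{Pareto optimal} if no $x\in D$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. A function $\Phi\colon\R^m\to\R$ is \emph{$w$-increasing} if $\Phi(u)<\Phi(v)$ whenever $u<v$, and \emph{$s$-increasing} if this holds whenever $u\le v$ and $u\neq v$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $D$ is compact, $D^o\ne\emptyset$, and the restrictions of $f$ and $g$ to $D$ are subanalytic.
\item[(A2)] $\Phi$ is continuous, $w$-increasing and subanalytic on every compact box. The sets $\{u: u\ge v,\ \Phi(u)\le\eta\}$, with $v\in\R^m$ and $\eta\in\R$, are bounded.
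\item[(A3)] $\Phi^*:=\min_{x\in D}\Phi(f(x))=\inf_{x\in D^o}\Phi(f(x))$.
\end{itemize}
Condition (A3) is the standing hypothesis of~\cite{FGR}. By (A2), $u\le v$ implies $\Phi(u)\le\Phi(v)$.

\begin{definition}
Let $W\in\R^{m\times p}$ have nonnegative entries and no zero column. A \emph{logarithmic barrier with matrix $W$} is a map $B\colon D^o\to\R^m$ of the form
\[
B_i(x)=c_i-\sum_{j=1}^pW_{ij}\log(-g_j(x)),\qquad i=1,\dots,m,
\]
where the constants $c_i$ are such that $B\ge0$.
\end{definition}

We fix such a barrier and define, for $\tau\in(0,1]$,
\[
X(\tau):=\argmin_{x\in D^o}\Phi\big(f(x)+\tau B(x)\big),
\]
with optimal value $\nu(\tau)$. Given parameters $\tau_k$ decreasing to zero, MBM chooses $x^k\in X(\tau_k)$. By~\cite[Theorem~4.2]{FGR}, every accumulation point of $\{x^k\}$ belongs to $S:=\argmin_{x\in D}\Phi(f(x))$. Such a point is weak Pareto optimal. It is Pareto optimal in the \emph{strong version} of the method, in which $\Phi$ is $s$-increasing.

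The method is well defined. Indeed, take $x^o\in D^o$ and $\eta:=\Phi(f(x^o)+B(x^o))$. The set $\{x\in D^o:\Phi(f(x)+\tau B(x))\le\eta\}$ contains $x^o$, and by (A2) its image under $f+\tau B$ lies in a compact box $Q$ independent of $\tau$. Hence every $g_j$ is bounded away from zero on this set, which is therefore compact. Thus
\begin{equation}\label{eq:box}
X(\tau)\text{ is nonempty and compact, and }(f+\tau B)(X(\tau))\subset Q .
\end{equation}

\subsection{Examples of barriers and auxiliary functions}

\begin{example}\label{ex:bar}
Suppose that $p\ge m$ and $g\ge-e$ on $D$. One of the barriers of~\cite[Examples~2.2 and~2.3]{FGR} is
\[
B(x)=\Big(-\log(-g_1(x)),\dots,-\log(-g_{m-1}(x)),\,-\sum_{j=m}^p\log(-g_j(x))\Big)^\top .
\]
Another one uses $-\sum_{j=1}^p\log(-g_j(x))$ in every component.
\end{example}

\begin{example}\label{ex:phi}
For $\rho\ge0$, let $A_\rho:=I+\rho ee^\top$ and
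\[
\Phi_\rho(u):=\max_i\,(A_\rho u)_i=\max_iu_i+\rho\sum_{i=1}^mu_i .
\]
This function satisfies (A2), and it is $s$-increasing if $\rho>0$. The function $\log\sum_i\exp(u_i)$ also satisfies (A2) and is $s$-increasing. Both are \emph{translative}: there is $\kappa>0$ such that $\Phi(u+\alpha e)=\Phi(u)+\kappa\alpha$ for all $u\in\R^m$ and $\alpha\in\R$.
\end{example}

\section{Auxiliary results on germs}
\label{sec:aux}

In this section we recall four known facts and prove two lemmas. The word \emph{definable} refers to the o-minimal structure $\R_{\rm an,exp}$, obtained by adding the exponential function to $\R_{\rm an}$~\cite{DM94,DMM}. The first three facts can be found in~\cite{DM96}.
\begin{itemize}
\item[(F1)] Given a subanalytic set and finitely many subanalytic maps on it, the set has a finite partition into subanalytic $C^1$ submanifolds on which the maps are $C^1$. Their tangent bundles and the differentials of the maps are subanalytic.
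\item[(F2)] If $\varphi,\psi$ are continuous subanalytic functions on a compact set and $\varphi^{-1}(0)\subset\psi^{-1}(0)$, then $|\psi|\le C|\varphi|^\theta$ for some $C,\theta>0$. In particular, such functions are H\"older continuous. Also, every point in the closure of a subanalytic set is the endpoint of a continuous subanalytic arc whose other points lie in the set.
\item[(F3)] The germs at $t=+\infty$ of definable functions form an ordered field $\HH$ closed under differentiation. Each germ is eventually $C^1$ and monotone, and so it has a limit in $[-\infty,+\infty]$.
\end{itemize}

Let $a\in\HH^N$. We denote by $\dim a$ the least dimension of a subanalytic subset of $\R^N$ containing $a(t)$ for all large $t$. We denote by $\gen a$ the subfield of $\HH$ formed by the germs $\varphi(a(t))$ with $\varphi$ subanalytic. Positive germs $u_1,\dots,u_q$ are called \emph{independent} if no product $u_1^{r_1}\cdots u_q^{r_q}$, with rational exponents not all zero, has a finite positive limit. For example, this holds if all $u_i\to+\infty$ and $\log u_{i+1}=o(\log u_i)$.
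\begin{itemize}
\item[(F4)] An independent family in $\gen a$ has at most $\dim a$ members.
\end{itemize}
This is the valuation inequality for $\R_{\rm an}$ (see~\cite[Section~5]{Dri}, and also~\cite{Wil,DMM}). In its usual form, it says that the value group of an elementary extension of $\R_{\rm an}$ of finite rank $d$, for the natural valuation, has dimension at most $d$ over $\mathbb Q$. The field $\gen a$ is such an extension, and its rank is $\dim a$.

A \emph{carrier} of $a$ is a subanalytic $C^1$ submanifold of dimension $\dim a$ that contains $a(t)$ for all large $t$. By o-minimality, $a(t)$ eventually stays in one piece of any finite subanalytic partition. Hence, by (F1), every subanalytic set that eventually contains $a(t)$ includes a carrier. A carrier included in another one is open in it, because their dimensions agree. Consequently, \emph{a subanalytic condition on the points of a carrier that holds at $a(t)$ for all large $t$ holds everywhere after shrinking the carrier}, and shrinking does not change tangent spaces.

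A map is \emph{of logarithmic type} if each of its components has the form $h_0+\sum_i\alpha_i\log h_i$, where the sum is finite, $\alpha_i\in\R$, the functions $h_0,h_i$ are subanalytic and $h_i>0$. On a small enough carrier, such a map is $C^1$ and its differential is subanalytic. We say that $z$ is a \emph{strict local lexicographic minimizer} of a map $P$ on a set $Z$ if $P(z)$ is lexicographically smaller than $P(z')$ for all $z'\in Z\setminus\{z\}$ near $z$.

\begin{lemma}\label{L:imm}
Let $M$ be a carrier of $a$, and let $H$ and $P$ be maps of logarithmic type on $M$. Suppose that, for all large $t$, the point $a(t)$ is a strict local lexicographic minimizer of $P$ on the fiber $H^{-1}(H(a(t)))$. Then, after shrinking $M$, the map $H$ is a $C^1$ immersion.
\end{lemma}

\begin{proof}
Shrink $M$ so that $H$ and $P$ are $C^1$ with subanalytic differentials and $dH$ has constant rank. The fibers of $H$ are then $C^1$ manifolds with tangent spaces $\ker dH$.

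We show by induction on $i$ that, after further shrinking, $dP_i$ vanishes on $\ker dH$ throughout $M$. If this holds for $P_1,\dots,P_{i-1}$, these functions are locally constant on the fibers. So $a(t)$ is a local minimizer of $P_i$ on its fiber, and $dP_i$ vanishes on $\ker dH$ at $a(t)$. This is a subanalytic condition, and we may shrink $M$ so that it holds everywhere.

Hence $P$ is locally constant on the fibers. By strictness, $a(t)$ is isolated in its fiber. Thus $\ker dH=\{0\}$ at $a(t)$, and the same holds on $M$ because the rank is constant.
\end{proof}

The second lemma is a form of Rosenlicht's results on the rank of a Hardy field~\cite{Ros}. We include its short proof.

\begin{lemma}\label{L:ros}
Let $K$ be a subfield of $\HH$ that contains $t$ and is closed under differentiation, and let $q\ge0$. Suppose that some $z\in K$ satisfies $z\to+\infty$ and $\log z=o(\ell_{q+1})$. Then there are $y_0,\dots,y_q\in K$, tending to $+\infty$, with $\log y_i\asymp\ell_{i+1}$.
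\end{lemma}

\begin{proof}
Take $y_0:=t$. Given $y_i$ with $i<q$, put $s:=\log y_i$ and $\zeta:=\log z$. The derivatives $s'$ and $\zeta'$ are positive elements of $K$. Since $\log s\sim\ell_{i+2}$, we have $\zeta/\log s\to0$. The germ $\zeta's/s'$ has a limit by (F3), and this limit is zero by l'H\^opital's rule. On the other hand, $\zeta'>s'/s^2$, for otherwise $\zeta+1/s$ would be eventually nonincreasing. Therefore $s<s'/\zeta'<s^2$, and we take $y_{i+1}:=s'/\zeta'$.
\end{proof}

Finally, for a germ $z\to+\infty$, the existence of $\lim(\log z)/\ell_{q+1}$ gives the alternative
\begin{equation}\label{eq:alt}
z\ge\ell_q^{\,\gamma}\ \text{ for some }\gamma>0,\qquad\text{or}\qquad\log z=o(\ell_{q+1}).
\end{equation}

\section{Convergence rate of MBM}
\label{sec:rate}

We begin by observing that the iterates approach the \emph{set} $S$ at a power rate. Any slower motion must therefore take place along $S$.

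\begin{lemma}\label{L:gap}
There is $\gamma>0$ such that $0\le\nu(\tau)-\Phi^*=O(\tau^\gamma)$ and $\max_{x\in X(\tau)}\dist(x,S)=O(\tau^\gamma)$.
\end{lemma}

\begin{proof}
By (A3) and compactness, $S$ meets the closure of $D^o$. By (F2), there is a continuous subanalytic arc $\xi\colon[0,1]\to D$ with $\xi(0)\in S$ and $\xi(\tau)\in D^o$ for $\tau>0$. Moreover, $f(\xi(\tau))=f(\xi(0))+O(\tau^\theta)$ and $-g_j(\xi(\tau))\ge c\tau^N$ for some $\theta,c,N>0$. Hence $B(\xi(\tau))=O(\log(1/\tau))$, and the H\"older continuity of $\Phi$ on boxes gives the upper estimate for $\nu(\tau)$. Since $\Phi^*\le\Phi(f(x))\le\nu(\tau)$ for $x\in X(\tau)$, the rest follows from (F2), after decreasing $\gamma$.
\end{proof}

For the next three lemmas, fix $\bar x\in\R^n$ and put $\sigma(x):=(\|x-\bar x\|^2,x_1,\dots,x_n)$. For $t>1$, let $x(t)$ be the lexicographic minimizer of $\sigma$ on the compact set $X(1/t)$, and let
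\[
a(t):=(t,x(t)).
\]
By~\eqref{eq:box}, only the restriction of $\Phi$ to $Q$ is needed to define this curve, so $a\in\HH^{1+n}$. Carriers of $a$ will be taken inside $(1,+\infty)\times D^o$. The number of objectives enters through the following estimate.

\begin{lemma}\label{L:dim}
\begin{itemize}
\item[(a)] We have $\dim a\le m$.
\item[(b)] If $\Phi=\Phi_0$ and some component of $f(x(t))+B(x(t))/t$ is smaller than $\nu(1/t)$ for all large $t$, then $\dim a\le m-1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On a carrier $M$ of $a$, consider $H(t,x):=(t,\,tf(x)+B(x))\in\R^{m+1}$. If $(t,x)$ lies in the fiber through $a(t)$, then $x\in X(1/t)$. So Lemma~\ref{L:imm} applies with $P=\sigma$, and we may assume that $H$ is an immersion. If $\dim M=m+1$, then $H$ is a local diffeomorphism. Hence there are points $(t,x)\in M$ arbitrarily close to $a(t)$ with
\[
tf(x)+B(x)<tf(x(t))+B(x(t)).
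\]
As $\Phi$ is $w$-increasing, this contradicts $x(t)\in X(1/t)$. Thus $\dim M\le m$.

(b) Near $a(t)$, the component in question does not affect the maximum. Omit it from $H$ and repeat the argument, which is local.
\end{proof}

The field $\gen a$ need not be closed under differentiation. We now show that it becomes so when enough logarithms are adjoined, and we bound the resulting dimension.

\begin{lemma}\label{L:diff}
Let $\delta=0$ or, if $\Phi$ is translative, let $\delta\in\{0,1\}$. Suppose that, on a carrier $M_0$ of $a$,
\begin{equation}\label{eq:dec}
B(x)-\delta B_1(x)e=h(t,x)+C\beta(t,x),
\end{equation}
where $h$ is subanalytic, $C\in\R^{m\times q}$, $q\ge0$, and $\beta\colon M_0\to\R^q$ is of logarithmic type. Put $\hat a:=(a,\beta(a))$. Then $\dim\hat a\le q+1$, and $\gen{\hat a}$ is closed under differentiation.
\end{lemma}

\begin{proof}
The subanalytic map $G(t,x,b):=f(x)+(h(t,x)+Cb)/t$ is bounded along $\hat a$, by~\eqref{eq:box}. Choose a carrier $M\subset M_0\times\R^q$ of $\hat a$ on which $G$ is bounded. Then
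\[
H(t,x,b):=\big(t,\ b-\beta(t,x)\big),\qquad
P(t,x,b):=\big(t\,\Phi(G(t,x,b))+\delta\kappa B_1(x),\ \sigma(x)\big)
\]
are of logarithmic type on $M$ (the term with $\kappa$ is absent if $\delta=0$). On the fiber of $H$ through $\hat a(t)$ we have $b=\beta(t,x)$, so that $P_1=t\,\Phi(f(x)+B(x)/t)$. Hence $\hat a(t)$ is the strict lexicographic minimizer of $P$ on this fiber. By Lemma~\ref{L:imm}, we may assume that $H$ is an immersion, which gives $\dim\hat a\le q+1$.

Differentiating $H(\hat a(t))=(t,0)$, we see that $\hat a'(t)$ is the only tangent vector to $M$ at $\hat a(t)$ that $dH$ maps to $(1,0)$. Since $dH$ is subanalytic, $\hat a'(t)$ is a subanalytic function of $\hat a(t)$. Any element of $\gen{\hat a}$ is of the form $\varphi(\hat a)$, with $\varphi$ subanalytic and $C^1$ on a smaller carrier. Its derivative $d\varphi_{\hat a}(\hat a')$ therefore lies in $\gen{\hat a}$.
\end{proof}

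The choice $\beta=B$ would lead to a bound with $m$ logarithms. To obtain $m-1$, we choose $\beta$ according to the germ that is being estimated. The device of absorbing the remaining factors into restricted logarithms goes back to~\cite{Wil}.

\begin{lemma}\label{L:growth}
Let $d:=\dim a$, and let $z\in\gen a$ tend to $+\infty$.
\begin{itemize}
\item[(a)] We have $z\ge\ell_{d-1}^{\,\gamma}$ for some $\gamma>0$.
\item[(b)] If some positive $u\in\gen a$ satisfies $(\log u)/\log t\to+\infty$, then $d\ge2$ and $z\ge\ell_{d-2}^{\,\gamma}$ for some $\gamma>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $u_1:=z$ to a maximal independent family $u_1,\dots,u_q$ in $\gen a$. By (F4), $q\le d$. By maximality, there are rational numbers $r_{ji}$ such that each germ
\[
\varepsilon_j:=-g_j(x(t))\prod_{i=1}^qu_i^{-r_{ji}},\qquad j=1,\dots,p,
\]
has a finite positive limit. Regard $u_i$ and $\varepsilon_j$ as positive subanalytic functions on a carrier of $a$, and shrink it so that the $\varepsilon_j$ take values in a compact subinterval of $(0,+\infty)$. Then $\log\varepsilon_j$ is subanalytic, and
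\[
\log(-g_j)=\log\varepsilon_j+\sum_{i=1}^qr_{ji}\log u_i .
\]
So~\eqref{eq:dec} holds with $\delta=0$ and $\beta_i=\log u_i$. By Lemma~\ref{L:diff} and (F4), the field $K:=\gen{\hat a}$ is closed under differentiation and has no independent family with $d+2$ members. Note that $K$ contains $\gen a$ and also $\log z$.

If (a) fails, then $\log z=o(\ell_d)$ by~\eqref{eq:alt}. Lemma~\ref{L:ros} then provides the independent family $y_0,\dots,y_{d-1},z,\log z$ in $K$, a contradiction. In (b), the germs $u$ and $t$ are independent, so $d\ge2$. If the estimate fails, then $\log z=o(\ell_{d-1})$, and the family $u,y_0,\dots,y_{d-2},z,\log z$ gives the same contradiction.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{T:main}
Let $\bar x$ be an accumulation point of a sequence generated by MBM, implemented with a logarithmic barrier with matrix $W$. Then there is $\gamma>0$ such that
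\begin{equation}\label{eq:main}
\dist\big(\bar x,X(\tau)\big)=O\big(\ell_r(1/\tau)^{-\gamma}\big)\quad\text{as }\tau\to0,
\end{equation}
where $r=\min\{m-1,\rank W\}$. If $\Phi$ is translative, then~\eqref{eq:main} holds with $r$ equal to the dimension of the affine hull of the rows of $W$.
\end{theorem}

\begin{proof}
Define $x(t)$ using this $\bar x$. The germ $\|x(t)-\bar x\|=\dist(\bar x,X(1/t))$ tends to zero along a sequence, so it tends to zero by (F3). We may assume that it is not the zero germ. Its reciprocal $z$ belongs to $\gen a$ and tends to $+\infty$. Lemmas~\ref{L:dim}(a) and~\ref{L:growth}(a) give~\eqref{eq:main} with $r=m-1$.

Now let $r=\rank W$. Then~\eqref{eq:dec} holds with $\delta=0$, with $h$ constant, and with $\beta$ formed by $r$ suitable components of $B$. If $\Phi$ is translative and $r$ is the dimension of the affine hull of the rows, it holds with $\delta=1$ and $r$ suitable components of $B-B_1e$. In both cases, by Lemma~\ref{L:diff}, $\gen{\hat a}$ is closed under differentiation and $\dim\hat a\le r+1$. If $\log z=o(\ell_{r+1})$, Lemma~\ref{L:ros} gives $r+2$ independent germs $y_0,\dots,y_r,z$ in $\gen{\hat a}$, contrary to (F4). The result follows from~\eqref{eq:alt}.
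\end{proof}

\begin{corollary}\label{C:unique}
Suppose that $X(\tau)$ is a singleton for all small $\tau$. Then all sequences generated by MBM converge to the same weak Pareto optimum $\bar x$, which is Pareto optimal in the strong version, and there is $\gamma>0$ such that
\[
\|x^k-\bar x\|+\|f(x^k)-f(\bar x)\|=O\big(\ell_{m-1}(1/\tau_k)^{-\gamma}\big).
\]
\end{corollary}

\begin{proof}
Since $D$ is compact, some generated sequence has an accumulation point $\bar x$. Apply Theorem~\ref{T:main} and the H\"older continuity of $f$ on $D$.
\end{proof}

Some comments on these results are in order.
\begin{enumerate}[leftmargin=*]
\item For $m=1$ we have $r=0$, and~\eqref{eq:main} is the power rate of the scalar method.
\item If $\Phi$ is translative and all rows of $W$ are equal, then again $r=0$. If the components of $B$ are different multiples of one scalar barrier, as when one compensates for the scales of the objectives, at most one logarithm appears.
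\item For the inverse barriers of~\cite[Example~2.2]{FGR}, the function $\dist(\bar x,X(\tau))$ is subanalytic, and hence it is $O(\tau^\gamma)$. The iterated logarithms are thus due to the logarithmic barrier.
\item When the subproblems have several solutions, MBM may choose among them arbitrarily, and $\{x^k\}$ need not converge. This is why~\eqref{eq:main} is stated in terms of $X(\tau)$.
\end{enumerate}

\subsection{Objective values for max-type auxiliary functions}

For the functions $\Phi_\rho$ of Example~\ref{ex:phi}, one logarithm can be saved in the objective space.

\begin{theorem}\label{T:obj}
Let $m\ge2$ and $\Phi=\Phi_\rho$ with $\rho\ge0$. If $\bar x$ is an accumulation point of a sequence generated by MBM, then there is $\gamma>0$ such that
\[
\dist\big(f(\bar x),f(X(\tau))\big)=O\big(\ell_{m-2}(1/\tau)^{-\gamma}\big).
\]
\end{theorem}

\begin{proof}
The matrix $A_\rho$ is invertible and has nonnegative entries. Replacing $f$ and $B$ by $A_\rho f$ and $A_\rho B$, we may assume that $\rho=0$. As before, $x(t)\to\bar x$, and we may assume that $z:=1/\|f(x(t))-f(\bar x)\|$ is defined for large $t$. Then $z\in\gen a$ and $z\to+\infty$.

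If the hypothesis of Lemma~\ref{L:dim}(b) holds, we conclude by Lemma~\ref{L:growth}(a). If $-\log(-g_j(x(t)))/\log t\to+\infty$ for some $j$, we conclude by Lemmas~\ref{L:dim}(a) and~\ref{L:growth}(b). In the remaining case, by (F3), we have $f(x(t))+B(x(t))/t=\nu(1/t)e$ for large $t$ and $B(x(t))=O(\log t)$. Lemma~\ref{L:gap} then gives $f(x(t))=\Phi^*e+O(t^{-\gamma})$ for some $\gamma>0$. In particular $f(\bar x)=\Phi^*e$, and the estimate follows.
\end{proof}

\subsection{Convex problems and smooth auxiliary functions}

For convex problems, one can keep an arbitrary matrix $W$ and still avoid the logarithms. The next result applies, for instance, to $\Phi(u)=\log\sum_i\exp(u_i)$.

\begin{theorem}\label{T:smooth}
Suppose that all $f_i$ and $g_j$ are convex, that $g$ is real analytic on $\R^n$, and that $\Phi$ is convex and $C^1$ with positive partial derivatives. Then there are a Pareto optimum $\bar x$ and $\gamma>0$ such that every sequence generated by MBM satisfies $\|x^k-\bar x\|=O(\tau_k^\gamma)$.
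\end{theorem}

\begin{proof}
The function $\varphi:=\Phi\circ f$ is convex. We first show, by Mangasarian's argument~\cite{Man}, that $\nabla\Phi$ is constant on $f(S)$. Let $u,v\in f(S)$. By the convexity of $f$ and the monotonicity of $\Phi$, we have $\Phi\ge\Phi^*$ on the segment $[u,v]$, and equality holds because $\Phi$ is convex. Thus $\nabla\Phi(u)^\top(v-u)=0$. So the convex function $\Phi(\cdot)-\nabla\Phi(u)^\top(\cdot)$ is minimized at $v$ as well as at $u$, whence $\nabla\Phi(v)=\nabla\Phi(u)$. Call this common gradient $\lambda$, and let $b:=\lambda^\top B$. This is a scalar logarithmic barrier in which every constraint has a positive weight.

Next, we claim that there are $c,N>0$ such that
\begin{equation}\label{eq:unif}
\frac{b(x)+b(y)}2-b\Big(\frac{x+y}2\Big)\ge c\|x-y\|^N\qquad\text{for all }x,y\in D^o .
\end{equation}
Put $s_j:=-g_j$, $z:=(x+y)/2$ and $E_j(x,y):=s_j(z)^2-s_j(x)s_j(y)$. By concavity, $E_j\ge0$ on $D\times D$, with equality only if $s_j(x)=s_j(y)=s_j(z)$. In that case $s_j$ is constant on $[x,y]$ and, if $x\ne y$, on the whole line through $x$ and $y$, by analyticity. As $D$ contains no line, $\sum_jE_j$ vanishes only when $x=y$. By (F2), it is at least a positive multiple of $\|x-y\|^N$ for some $N$. Now~\eqref{eq:unif} follows from the boundedness of $s_j$ on $D$ and the inequality
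\[
2\log s_j(z)-\log s_j(x)-\log s_j(y)\ge E_j(x,y)/s_j(z)^2 .
\]

In particular, $\psi_\tau:=\varphi+\tau b$ has a unique minimizer $y_\tau$ in $D^o$. By Theorem~\ref{T:main} with one objective, $y_\tau$ converges at a power rate to some $\bar x\in S$, which is Pareto optimal. It remains to compare $y_\tau$ with an arbitrary $x_\tau\in X(\tau)$.

Let $L:=\log(1/\tau)$ and $x^o\in D^o$. At the point $(1-\tau)\bar x+\tau x^o$, convexity gives $\varphi\le\Phi^*+O(\tau)$ and $B=O(L)$. Hence $\nu(\tau)$ and $\psi_\tau(y_\tau)$ are at most $\Phi^*+O(\tau L)$. On the other hand, both $\Phi(f+\tau B)$ and $\psi_\tau$ are at least $\varphi+c'\tau\|B\|$ for some $c'>0$, by the gradient inequality for $\Phi$ and the positivity of $\nabla\Phi$ on the compact set $f(D)$. Therefore, for $x\in\{x_\tau,y_\tau\}$,
\[
\varphi(x)-\Phi^*=O(\tau L)\qquad\text{and}\qquad B(x)=O(L).
\]
By (F2), $\|\nabla\Phi(f(x))-\lambda\|$ is bounded by a multiple of a power of $\varphi(x)-\Phi^*$, and $\nabla\Phi$ is H\"older continuous on boxes. So the mean value theorem gives $\theta>0$ such that
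\[
\Phi(f(x)+\tau B(x))=\psi_\tau(x)+O(\tau^{1+\theta})\qquad\text{for }x\in\{x_\tau,y_\tau\}.
\]
Since $x_\tau\in X(\tau)$, we obtain $\psi_\tau(x_\tau)\le\psi_\tau(y_\tau)+O(\tau^{1+\theta})$. Finally, by~\eqref{eq:unif},
\[
\psi_\tau(y_\tau)\le\psi_\tau\Big(\frac{x_\tau+y_\tau}2\Big)\le\frac{\psi_\tau(x_\tau)+\psi_\tau(y_\tau)}2-c\tau\|x_\tau-y_\tau\|^N ,
\]
and so $\|x_\tau-y_\tau\|=O(\tau^{\theta/N})$.
\end{proof}

\section{Examples of slow convergence}
\label{sec:ex}

We now show that all the logarithms are needed. Throughout this section, $n=m\ge2$, $t=1/\tau$, and $\ell_i$ stands for $\ell_i(t)$. We take
\[
g(x):=(-x_1,\dots,-x_m,\,x_1-1,\dots,x_m-1)^\top ,
\]
so that $D=[0,1]^m$, and we use the first barrier of Example~\ref{ex:bar}:
\begin{equation}\label{eq:B}
B_i(x)=-\log x_i\quad(i<m),\qquad B_m(x)=-\log x_m+h(x),
\end{equation}
where $h(x):=-\sum_{j=1}^m\log(1-x_j)$. Let $\tilde f$ be the linear map given by
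\[
\tilde f_1(x):=x_2,\qquad\tilde f_i(x):=x_{i+1}-x_2\quad(1<i<m),\qquad\tilde f_m(x):=-x_2 .
\]
The idea is that making the penalized objectives equal forces $tx_{i+1}$ to be close to $\log(tx_i)$. The slowest of these scales is then passed to $x_1$ through the multipliers.

\begin{theorem}\label{T:lower}
Let $\rho\ge0$, $\Phi=\Phi_\rho$ and $f:=A_\rho^{-1}\tilde f$, and let $B$ be given by~\eqref{eq:B}. For all small $\tau$, the set $X(\tau)$ is a singleton $\{x_\tau\}$. Its limit is the Pareto optimum $\bar x=(1/2,0,\dots,0)^\top$, and
\[
\|x_\tau-\bar x\|\sim(x_\tau)_1-\frac12\sim\frac{C_m}{\ell_{m-1}(1/\tau)},
\]
where $C_2=1/2$ and $C_m=1/4$ for $m\ge3$.
\end{theorem}

\begin{proof}
If $x\in D$ and $f(x)\le f(\bar x)=0$, then $\tilde f(x)\le0$. This forces $x_2=\dots=x_m=0$, so that $f(x)=0$. Hence $\bar x$ is Pareto optimal.

We have $t\,\Phi(f+B/t)=\max_iF_i$, where $F_i:=t\tilde f_i+B_i+\rho\sum_lB_l$. It suffices to find $x\in D^o$ and $\lambda>0$, with $\sum_i\lambda_i=1$, such that $F_1(x)=\dots=F_m(x)$ and $x$ is a stationary point of
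\[
\sum_{i=1}^m\lambda_iF_i=t(2\lambda_1-1)x_2+t\sum_{j=3}^m\lambda_{j-1}x_j-\sum_{j=1}^m(\lambda_j+\rho)\log x_j+(\lambda_m+\rho)h .
\]
Indeed, this function is a strictly convex minorant of $\max_iF_i$ that agrees with it at $x$, so that $X(\tau)=\{x\}$.

For $j\ge2$, put $y_j:=tx_j$ and
\[
\mu_j:=\frac{\lambda_j+\rho}{y_j}-\frac{\lambda_m+\rho}{t-y_j}.
\]
Stationarity means that
\begin{equation}\label{eq:stat}
\lambda_{j-1}=\mu_j\quad(3\le j\le m),\qquad\lambda_1=\frac{1+\mu_2}2,\qquad x_1=\frac{\lambda_1+\rho}{\lambda_1+\lambda_m+2\rho}.
\end{equation}
The conditions $\sum_i\lambda_i=1$, $F_1=F_m$ and $F_{j-1}=F_m$ read, respectively,
\begin{equation}\label{eq:fix}
\begin{aligned}
\lambda_m&=1-\lambda_1-\dots-\lambda_{m-1},\\
y_2&=\tfrac12\big(\log t-\log y_m+h(x)+\log x_1\big),\\
y_j&=\log y_{j-1}-\log y_m+h(x)\qquad(3\le j\le m).
\end{aligned}
\end{equation}
We solve this system in the box
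\[
Y_t:=\big\{(\lambda_m,y_2,\dots,y_m):\ \tfrac13\le\lambda_m\le\tfrac23,\ \ \tfrac14\ell_{j-1}\le y_j\le2\ell_{j-1}\ \ (2\le j\le m)\big\}.
\]
Given a point of $Y_t$, define $\lambda_{m-1},\dots,\lambda_1$ and $x_1$, in this order, by~\eqref{eq:stat}. The following estimates are uniform on $Y_t$ as $t\to+\infty$. The second term of $\mu_j$ is $O(1/t)$, while $y_j\to+\infty$ and $y_j\le2\ell_1$. By downward induction, for $1<i<m$, the number $\lambda_i$ is $o(1)$ and is at least a positive multiple of $\ell_1^{\,i-m}$. Also, $\lambda_1=1/2+o(1)$. Hence $\lambda>0$, $x_1\in[1/4,3/4]$, $x\in D^o$ and $h(x)=O(1)$ for large $t$. Since $\log y_j=\ell_j+O(1)$, the right-hand sides of~\eqref{eq:fix} are
\begin{equation}\label{eq:rhs}
\tfrac12+o(1),\qquad\big(\tfrac12+o(1)\big)\ell_1,\qquad(1+o(1))\,\ell_{j-1}\quad(3\le j\le m).
\end{equation}
For large $t$, they therefore define a continuous map of $Y_t$ into itself. Brouwer's theorem gives a fixed point, which solves~\eqref{eq:stat} and~\eqref{eq:fix}.

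At this solution, $\lambda_m$ and the $y_j$ are given by~\eqref{eq:rhs}. Thus $x_j=O(\ell_1/t)$ and $\mu_j=O(1/\ell_{j-1})$ for $j\ge2$, and
\[
\lambda_1-\lambda_m=(2\lambda_1-1)+\sum_{1<i<m}\lambda_i=\sum_{j=2}^m\mu_j\sim\frac{1/2+\rho}{y_m}.
\]
Consequently,
\[
x_1-\frac12=\frac{\lambda_1-\lambda_m}{2(\lambda_1+\lambda_m+2\rho)}\sim\frac1{4y_m}.
\]
The result follows, since $y_m\sim\ell_1/2$ if $m=2$ and $y_m\sim\ell_{m-1}$ if $m\ge3$.
\end{proof}

So the index $m-1$ in Theorem~\ref{T:main} and Corollary~\ref{C:unique} is sharp for linear problems, in the weak version ($\rho=0$) and in the strong one ($\rho>0$). To reach an error $\varepsilon$, the number $1/\tau$ must be a tower of $m-1$ exponentials of $(C_m+o(1))/\varepsilon$. On the same problem, a common barrier gives a power rate by Theorem~\ref{T:main}, and so does $\Phi(u)=\log\sum_i\exp(u_i)$ by Theorem~\ref{T:smooth}.

Small changes in this problem settle the remaining cases for max-type functions.

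\begin{example}
Take $\rho=0$ in Theorem~\ref{T:lower}.
\begin{itemize}
\item[(a)] Repeating an objective together with its barrier changes neither $X(\tau)$ nor the affine hull of the rows of $W$, whose dimension is $m-1$. So the last assertion of Theorem~\ref{T:main} is sharp for every number of objectives and every possible $r\ge1$.
\item[(b)] The substitution $x_1=1/2+\xi^N$, with $N$ odd, gives a polynomial problem whose error is asymptotic to $(C_m/\ell_{m-1})^{1/N}$. So $\gamma$ cannot be chosen in terms of $m$ alone.
\item[(c)] Add the objective $f_{m+1}(x):=x_1-2$, with $B_{m+1}:=0$. Since $f_{m+1}<0\le f_1$ on $D$, the subproblems do not change, and $f_{m+1}(x_\tau)-f_{m+1}(\bar x)\sim C_m/\ell_{m-1}$. There are now $m+1$ objectives, so Theorem~\ref{T:obj} is sharp for linear problems with three or more objectives.
\item[(d)] Use $f_{m+1}(x):=|x_1-1/2|-1$ in (c). Then $\bar x$ is Pareto optimal, and every Pareto optimum has $x_1=1/2$, because the other objectives do not depend on $x_1$. Hence, in this convex problem, even the distance from $f(x_\tau)$ to the whole Pareto frontier is asymptotic to $C_m/\ell_{m-1}$.
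\end{itemize}
\end{example}

Theorem~\ref{T:lower} shows that the smoothness of $\Phi$ is needed in Theorem~\ref{T:smooth}. Our last example shows that the convexity of $f$ is needed too, and that the estimate for the objective values in Corollary~\ref{C:unique} cannot be improved as in Theorem~\ref{T:obj} for every $\Phi$.

\begin{example}
Let $\Phi(u):=\log\sum_i\exp(u_i)$ and let $B$ be as in~\eqref{eq:B}. On $D$, define $f_i(x):=x_1+\log p_i(x)$, where
\[
p_i(x):=1+x_{i+1}\quad(i<m),\qquad p_m(x):=m-x_2-\dots-x_m ,
\]
and extend $f$ continuously to $\R^m$. Note that $1\le p_i\le m$ and $\sum_ip_i=2m-1$ on $D$. With $\pi_i:=p_i\exp(\tau B_i)$, the subproblem minimizes $x_1+\log\sum_i\pi_i$.

Let $x\in X(\tau)$. Comparison with the point $(\tau,1/2,\dots,1/2)^\top$ gives $\sum_i(\pi_i-p_i)=O(\tau\ell_1)$. Since $\pi_i-p_i\ge\tau B_i$, we get $B(x)=O(\ell_1)$ and $\pi_i=p_i+o(1)$. The stationarity conditions then yield
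\begin{align}
\frac{\pi_1}{x_1}-\frac{\pi_m}{1-x_1}&=t\sum_{i=1}^m\pi_i,\label{eq:s1}\\
\frac{\pi_j}{x_j}-\frac{\pi_m}{1-x_j}&=B_{j-1}-B_m+o(1)\qquad(2\le j\le m).\label{eq:s2}
\end{align}
By~\eqref{eq:s1}, $x_1\asymp\tau$ and $B_1\sim\ell_1$. Since one of $x_j$ and $1-x_j$ is at least $1/2$, it follows from~\eqref{eq:s2} that
\[
1/x_j=O(1+B_{j-1})\qquad\text{and}\qquad1/(1-x_j)=O(1+B_m).
\]
The first estimate gives $-\log x_j=O(\ell_j)$ by induction. The second then gives $B_m\le O(\ell_m)+m\log(1+B_m)$, so that $B_m=O(\ell_m)$. Returning to~\eqref{eq:s2}, we obtain $x_j\sim\pi_j/\ell_{j-1}$ for $j=2,\dots,m$, again by induction. Thus, for any choice of $x_\tau\in X(\tau)$, we have $x_\tau\to0$ and
\[
f_{m-1}(x_\tau)-f_{m-1}(0)\sim\frac m{\ell_{m-1}(1/\tau)} .
\]
\end{example}

\section{Final remarks}
\label{sec:final}

We have determined the exact number of logarithms in the worst-case convergence rate of MBM with logarithmic barriers. By Lemma~\ref{L:gap}, the slow behavior requires $\Phi\circ f$ to have several minimizers, and it is not visible in the optimal values of the subproblems. Our upper bounds give no value for $\gamma$. It would be interesting to bound it in terms of the degrees of polynomial data, as in~\cite{BM2}, and to decide whether $\gamma=1$ is always admissible for linear problems when $\Phi=\Phi_\rho$, $\rho>0$. We also do not know whether, in the absence of uniqueness, the sets $X(\tau)$ converge at the rate~\eqref{eq:main} in the Hausdorff distance.

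\end{document}
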